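# FINITE DIMENSIONAL SOLUTION SETS OF CONVEX VECTOR OPTIMIZATION PROBLEMS IN BANACH SPACES AND THE LIMITS OF SEQUENTIAL CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many continuous convex objectives on a Banach space $X$ determine three nested sets: the KKT points $P$, the points $S$ satisfying a sequential multiplier rule, and the Pareto efficient solutions $E$. For three classes of infinite dimensional spaces we find all triples $P\subseteq S\subseteq E$ inside a subspace of finite dimension $d\ge1$ which arise in this way. In each class $P$ has to be $F_\sigma$ and $S$ has to be $G_\delta$. The only further restriction is that $E=S$ if $X$ is reflexive, and that $E$ is coanalytic if $X$ is separable and nonreflexive. There is no further restriction if $X$ is a nonseparable dual of a separable space. It is enough to use $d+2$ objectives, and this number is optimal. Consequently, every separable nonreflexive space carries a single unconstrained problem with three convex $C^\infty$ objectives whose efficient solutions cannot be characterized by the existence of sequences satisfying Borel conditions. We also determine the upper images in $\mathbb R^m$ of convex problems on infinite dimensional reflexive or separable spaces.

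2020 *Mathematics Subject Classification.* Primary: 90C29, 90C25; Secondary: 90C46, 46B10, 54H05.

*Key words and phrases.* convex vector optimization, efficient set, sequential optimality conditions, reflexivity, coanalytic set.

## 1. Introduction

Sequential optimality conditions replace a Lagrange multiplier, which may fail to exist, by a sequence of approximate multipliers. For scalar convex problems they were developed by Thibault [21], Jeyakumar, Lee and Dinh [8], and Boţ, Csetnek and Wanka [1], among others. Boţ, Grad and Wanka [2] carried them over to the convex vector problem

$$(P_v)\qquad v\text{-}\min_{\substack{x\in M\\ G(x)\in -C}}F(x).$$

They characterized properly and weakly efficient solutions without any constraint qualification, provided that the decision space $X$ is reflexive. Related conditions for vector problems can be found in [15, 22].

This leaves open how far the method reaches for the basic solution concept, Pareto efficiency. In any Banach space the natural sequential rule, stated as (1) below, gives a chain

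$$\mathrm{KKT}\subseteq \mathrm{Seq}\subseteq \mathrm{Eff}.$$

The first gap is what sequences gain over exact multipliers, and the second is what they still miss. We ask which chains occur.

We answer this for unconstrained problems with finitely many continuous convex objectives on an infinite dimensional space $X$, when the three sets lie in a subspace of finite dimension $d\ge1$. By Theorem 4.6, the chains that occur are exactly those allowed by the following table.

| $X$ | KKT | Seq | Eff |
|---|---|---|---|
| reflexive | $F_\sigma$ | $G_\delta$ | equal to Seq |
| separable, nonreflexive | $F_\sigma$ | $G_\delta$ | coanalytic |
| nonseparable dual of a separable space | $F_\sigma$ | $G_\delta$ | arbitrary |

The three sets are prescribed simultaneously and exactly, not just up to homeomorphism. We use $d+2$ Lipschitz objectives, and fewer do not suffice in general. If $X$ is separable and only the efficient set is prescribed, the objectives can be taken $C^\infty$. For example, the efficient set of three convex objectives can consist of the irrational points of a line in $\ell^2$, of the rational points of a line in $\ell^1$, or of a nonmeasurable subset of a line in $\ell^\infty$.

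It follows that no choice of conditions can remove the reflexivity assumption for Pareto efficiency. In every separable nonreflexive space there is one smooth problem with three objectives for which all Borel sequential conditions fail, even those designed for this problem alone. No individual scalar problem behaves in this way, since its solution set is closed. Neither does a problem with two objectives or with real analytic objectives.

Known structure theorems for efficient sets rely on compactness or strong convexity (see [14, 4]), and [3] shows how the density of properly efficient points can break down in $\ell^2$. The closest earlier results known to us concern extreme points. Every Polish space is the extreme boundary of a metrizable simplex (see Haydon [5]), while Jayne and Rogers [7] and Kaufman [9] constructed closed convex sets whose extreme points form non-Borel coanalytic sets. Kaufman [10] also renormed nonreflexive spaces so that the norm attaining functionals form a non-Borel set (see also Kurka [13]). We borrow from him the representation of measures by vectors in Lemma 2.2. Basic sequences indexed by trees are used by Ostrovskii [16] to study iterated weak* sequential closures. For nonseparable duals our tool is a theorem of Stegall [20].

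Section 2 collects the tools. In Section 3 we study the sequential rule in arbitrary Banach spaces and obtain the restrictions in the table. Section 4 shows that there are no others, and treats smoothness and the number of objectives. Section 5 gives the consequences for sequential characterizations and scalarization, and describes the upper images.

## 2. Preliminaries

All spaces are real and $\mathbb N=\{1,2,\dots\}$. Let $K$ be a closed convex cone in a Banach space $Y$. We write $\le_K$ for the induced order, $K^+$ for the dual cone, and $K^{+0}$ for the set of functionals which are positive on $K\setminus\{0\}$. A map $F:X\to Y$ is *$K$-convex* if $\operatorname{epi}_K F=\{(x,y):F(x)\le_K y\}$ is convex, and $(\lambda F)$ denotes $\langle\lambda,F(\cdot)\rangle$. The symbols $\delta_M$, $\partial$ and $\operatorname{dist}$ stand for the indicator function, the convex subdifferential and the distance. We use Ekeland's principle and the minimax theorem as given in [24].

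A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. It is *coanalytic* if its complement is analytic. Borel sets are analytic, and so are continuous images and countable unions of analytic sets. Every nondegenerate interval contains a coanalytic set which is not analytic (see [11, Section 14]).

For a finite word $w$ we denote by $|w|$ its length and by $[w]$ the cylinder of all sequences beginning with $w$. The first $k$ terms of a sequence $\sigma$ form the word $\sigma|k$. A *simple measure* is a nonnegative measure with finite support.

**Theorem 2.1.** *Let $X_0$ be an infinite dimensional Banach space.*

a) (Mazur) *$X_0$ contains a normalized basic sequence. Its coordinate functionals are uniformly bounded on its closed span.*

b) (Singer [19], Pełczyński [17]) *If $X_0$ is not reflexive, there are a bounded basic sequence $(e_n)$ in $X_0$ and $e^*\in X_0^*$ with $\langle e^*,e_n\rangle=1$ for all $n$.*

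c) (Stegall [20]) *Let $X_0$ be nonseparable and the dual of a separable space. Then there are unit vectors $v_b\in X_0$, $b\in\{0,1\}^{\mathbb N}$, and, for all binary words $w$, vectors $\xi_w$ of the predual and numbers $\varepsilon_w\ge0$ such that*

$$\|\xi_w\|\le2,\qquad \sum_w\varepsilon_w\le\tfrac12,\qquad |\langle v_b,\xi_w\rangle-\mathbf 1_{[w]}(b)|\le\varepsilon_w\quad\forall b,w.$$

The next lemma is essentially due to Kaufman [10]. We prove the version that we need.

**Lemma 2.2.** *If $X_0$ is not reflexive, there is a bounded map $u:\mathbb N^{\mathbb N}\to X_0$ with the following property. Whenever $\nu_j$ are simple measures and $\int u\,d\nu_j$ converges in norm, $\nu_j$ converges weakly to a finite Borel measure on $\mathbb N^{\mathbb N}$.*

*Proof.* Index the sequence of Theorem 2.1 b) by the nonempty words over $\mathbb N$ and put $u(\sigma)=\sum_{k\ge1}2^{-k}e_{\sigma|k}$. Suppose that

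$$\int u\,d\nu_j=\sum_{w\ne\emptyset}2^{-|w|}\nu_j([w])\,e_w\longrightarrow y.$$

Applying the coordinate functionals and $e^*$, we see that $m_w=\lim_j\nu_j([w])$ exists for all words, including the empty one. Since $y$ is the sum of its basis expansion,

$$m_\emptyset=\langle e^*,y\rangle=\sum_{k\ge1}2^{-k}\sum_{|w|=k}m_w .$$

Fatou's lemma gives $\sum_i m_{wi}\le m_w$ for every $w$, and the displayed identity forces equality each time. By Kolmogorov's theorem there is a Borel measure $\nu$ with $\nu([w])=m_w$ for all $w$.

Every open set $O$ is a countable disjoint union of cylinders, so $\liminf_j\nu_j(O)\ge\nu(O)$. The total masses converge as well, hence $\nu_j\to\nu$ weakly. □

## 3. Sequential Optimality Conditions for Efficient Solutions in Banach Spaces

In this section $X,Y,Z$ are Banach spaces, $K\subseteq Y$ and $C\subseteq Z$ are closed convex cones, and $M\subseteq X$ is closed and convex. The maps $F:X\to Y$ and $G:X\to Z$ are continuous, $F$ is $K$-convex and $G$ is $C$-convex. We assume that $K^{+0}\neq\emptyset$ and fix $\lambda\in K^{+0}$.

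**Definition 3.1.** Let $a$ be feasible for $(P_v)$. We write $a\in\mathrm{Eff}$ if every feasible $x$ with $F(x)\le_KF(a)$ satisfies $F(x)=F(a)$. We write $a\in\mathrm{Seq}$ if

$$\left\{\begin{array}{l}\exists(x_n,\lambda_n,z_n^*)\in M\times(\lambda+K^+)\times C^+,\ \ \exists x_n^*\in\partial\big((\lambda_nF)+(z_n^*G)+\delta_M\big)(x_n),\\[2pt] \|x_n^*\|\to0,\quad x_n\to a,\quad \langle\lambda_n,F(x_n)-F(a)\rangle+\langle z_n^*,G(x_n)\rangle\to0.\end{array}\right.\tag{1}$$

We write $a\in\mathrm{KKT}$ if (1) holds with constant sequences.

Condition (1) has a primal meaning in every Banach space.

**Theorem 3.2.** *For a feasible $a$ put*

$$\psi(x)=\langle\lambda,F(x)-F(a)\rangle,\qquad \theta(x)=\operatorname{dist}(F(x)-F(a),-K)+\operatorname{dist}(G(x),-C).$$

*Then $a\in\mathrm{Seq}$ if and only if $\liminf_j\psi(x'_j)\ge0$ for every bounded sequence $(x'_j)$ in $M$ with $\theta(x'_j)\to0$.*

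*Proof.* We have

$$\theta(x)=\max\{\langle y^*,F(x)-F(a)\rangle+\langle z^*,G(x)\rangle:\ y^*\in K^+,\ z^*\in C^+,\ \|y^*\|,\|z^*\|\le1\}.\tag{2}$$

In particular $\theta$ is convex and continuous.

Assume (1), and put $L_n=\langle\lambda_n,F(\cdot)-F(a)\rangle+(z_n^*G)$ and $c_n=\|\lambda_n-\lambda\|+\|z_n^*\|$. Then

$$\psi(x_j')+c_n\theta(x_j')\ge L_n(x_j')\ge L_n(x_n)-\|x_n^*\|\,\|x_j'-x_n\|.$$

Letting first $j\to\infty$ and then $n\to\infty$ proves the necessity.

For the converse let $B=\{x\in M:\|x-a\|\le1\}$ and $\varepsilon\in(0,1)$. Since $\psi$ is bounded below on $B$, the hypothesis gives $c>0$ with $\psi+c\theta\ge-\varepsilon^2$ on $B$. The multipliers in (2) form a weak* compact convex set. By the minimax theorem there are $\lambda'\in\lambda+K^+$ and $z^*\in C^+$ such that

$$L:=\langle\lambda',F(\cdot)-F(a)\rangle+(z^*G)\ge-\varepsilon^2\quad\text{on }B.$$

As $L(a)\le0$, Ekeland's principle gives a point $x\in B$ with $\|x-a\|\le\varepsilon$ and $-\varepsilon^2\le L(x)\le0$ which minimizes $L+\varepsilon\|\cdot-x\|$ on $B$. By convexity it minimizes this function on $M$. Hence $\partial(L+\delta_M)(x)$ contains an element of norm at most $\varepsilon$. Letting $\varepsilon\to0$ yields (1). □

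**Theorem 3.3.** *One has $\mathrm{KKT}\subseteq\mathrm{Seq}\subseteq\mathrm{Eff}$. The set $\mathrm{KKT}$ is $F_\sigma$ and the set $\mathrm{Seq}$ is $G_\delta$. If $X$ is reflexive, then $\mathrm{Seq}=\mathrm{Eff}$. If $X$ is separable, then $\mathrm{Eff}$ is coanalytic.*

*Proof.* The first inclusion is trivial. The second follows from Theorem 3.2 applied to constant sequences.

A feasible $a$ lies in $\mathrm{KKT}$ exactly when some $(\lambda',z^*)\in(\lambda+K^+)\times C^+$ satisfies

$$\langle\lambda',F(x)-F(a)\rangle+\langle z^*,G(x)\rangle\ge0\quad\forall x\in M.$$

By weak* compactness, the points admitting such multipliers of norm at most $k$ form a closed set. So $\mathrm{KKT}$ is $F_\sigma$.

The first line of (1) does not involve $a$, while the three residuals in its second line depend continuously on $a$. The points $a$ for which some choice in the first line makes all residuals smaller than $1/k$ in absolute value therefore form an open set. Intersecting these sets and the closed feasible set gives $\mathrm{Seq}$.

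Let $X$ be reflexive and let $a\notin\mathrm{Seq}$ be feasible. Theorem 3.2, weak compactness and weak lower semicontinuity give $x\in M$ with $\theta(x)=0$ and $\psi(x)<0$. Thus $a\notin\mathrm{Eff}$.

Finally, the feasible points outside $\mathrm{Eff}$ are the projection of the Borel set of feasible pairs $(a,x)$ with $F(a)-F(x)\in K\setminus\{0\}$. For separable $X$ this projection is analytic. □

**Remark 1.** For reflexive $X$, the equality $\mathrm{Seq}=\mathrm{Eff}$ also follows by applying [2, Theorem 3.4] to the classical test problem of minimizing $(\lambda F)$ under the additional constraint $F(x)\le_KF(a)$ (see [23]).

**3.1. The Case of Finitely Many Objectives.** A map $F:X\to\mathbb R^m$ is called *convex* if its components are convex. For continuous convex $F$ we denote by $\mathrm{KKT}(F)$, $\mathrm{Seq}(F)$ and $\mathrm{Eff}(F)$ the three sets of the unconstrained problem with $K=\mathbb R^m_+$ and $\lambda=(1,\dots,1)$.

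The set $\mathrm{KKT}(F)$ consists of the minimizers of weighted sums with positive weights. These are the $S_l$-properly efficient solutions of [2]. Theorem 3.2 takes the following form.

**Corollary 1.** *One has $a\in\mathrm{Seq}(F)$ if and only if every bounded sequence $(x_j)$ with $\limsup_jF_i(x_j)\le F_i(a)$ for all $i$ satisfies $F(x_j)\to F(a)$.*

## 4. Convex Vector Problems with Prescribed Solution Sets

Let $X$ be an infinite dimensional Banach space and $V$ a subspace of finite dimension $d\ge1$, equipped with a Euclidean norm $|\cdot|$. Up to an isomorphism we write

$$X=V\times\mathbb R\times X_0,\qquad x=(t,r,y),$$

and we identify $t\in V$ with $(t,0,0)$. If $X$ is not reflexive, neither is $X_0$. If $X$ is a nonseparable dual of a separable space, we choose $X_0$ weak* closed, so that it is again such a dual.

In the Euclidean space $W=V\times\mathbb R$ we use

$$\rho(t)=\sqrt{1+|t|^2},\qquad Q=\operatorname{epi}\rho,\qquad p_t=(t,\rho(t)),$$

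and the affine functions

$$\kappa_t(t',\tau)=\tau-\rho(t)-\langle\nabla\rho(t),t'-t\rangle .$$

On $Q$ the function $\kappa_t$ is nonnegative and vanishes only at $p_t$. By compactness and convexity,

$$\inf\{\kappa_t(p):p\in Q,\ |p-p_t|\ge\varepsilon\}>0\qquad\forall\varepsilon>0.\tag{3}$$

The construction has two ingredients. A code in $X_0$ determines the efficient solutions, and a concave function on $Q$ determines the other two sets.

**Definition 4.1.** Let $\emptyset\ne D\subseteq W$. A *code* of $D$ consists of a disjoint union $\Sigma=\bigcup_{n}\Sigma_n$ and maps $f:\Sigma\to D$, $e:\Sigma\to X_0$. We require that each point of $D$ lies in $f(\Sigma_n)$ for all large $n$, and that the following hold whenever $\mu_j$ are simple measures on $\Sigma$ with $\int e\,d\mu_j\to y$:

- (C1) $\sup_j\sum_{n>k}n\mu_j(\Sigma_n)\to0$ as $k\to\infty$.
- (C2) If $p\in W\setminus D$ and $\mu_j(\{|f-p|\ge\varepsilon\})\to0$ for all $\varepsilon>0$, then $y=0$ and $\sum_nn\mu_j(\Sigma_n)\to0$.

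The code is *locally bounded* if for each bounded $B\subseteq D$ there is $n$ such that $B\subseteq f(\Sigma_n)$ and $e(\Sigma_n)$ is bounded.

**Lemma 4.2.** *A nonempty set $D\subseteq W$ has a code in each of the following cases:*

a) *$D$ is $F_\sigma$;*

b) *$D$ is analytic and $X_0$ is not reflexive;*

c) *$X_0$ is a nonseparable dual of a separable space.*

*In cases* b) *and* c) *the code can be chosen locally bounded.*

*Proof.* a) Write $D$ as an increasing union of closed sets $D_n$, and let $(e_n)$ be a normalized basic sequence. Put

$$\Sigma_n=D_n\times\{n\},\qquad f(p,n)=p,\qquad e(p,n)=n2^ne_n.$$

If $\int e\,d\mu_j\to y$, then $n\mu_j(\Sigma_n)\le c2^{-n}$ for some constant $c$. This gives (C1). Under the hypothesis of (C2) we have $\mu_j(\Sigma_n)\to0$ for each $n$, because $\operatorname{dist}(p,D_n)>0$. Hence all coordinates of $y$ vanish, and the sum in (C2) tends to zero by dominated convergence.

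b) Let $f_0:\mathbb N^{\mathbb N}\to D$ be continuous and onto, and let $u$ be as in Lemma 2.2. Put

$$\Sigma_n=\{\sigma\in\mathbb N^{\mathbb N}:\sigma_1=n\},\qquad f(\sigma)=f_0(\sigma_2,\sigma_3,\dots),\qquad e(\sigma)=\sigma_1u(\sigma).$$

Suppose that $\int e\,d\mu_j\to y$, and let $\nu_j$ equal $n\mu_j$ on $\Sigma_n$. Then $\nu_j$ converges weakly to a measure $\nu$. In particular $(\nu_j(\Sigma_n))_n$ converges to $(\nu(\Sigma_n))_n$ coordinatewise and the sums converge. The convergence therefore holds in $\ell^1$, which gives (C1).

Under the hypothesis of (C2), every $\sigma$ lies in a cylinder on which $\sigma_1$ is constant and $|f-p|$ is bounded away from zero. Such cylinders are $\nu$-null, and there are countably many of them, so $\nu=0$. Thus $\nu_j(\Sigma)\to0$, and $y=0$ because $u$ is bounded.

c) Let $\Delta_n\subseteq\{0,1\}^{\mathbb N}$ consist of the sequences whose first digit $1$ is in position $n$. Interlaced binary expansions give continuous surjections $\phi_n:\Delta_n\to[-n,n]^{d+1}\subseteq W$ with finite fibres. Using Theorem 2.1 c), put

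$$\Sigma_n=\phi_n^{-1}(D),\qquad f(b)=\phi_n(b),\qquad e(b)=nv_b\qquad(b\in\Sigma_n).$$

Define $\nu_j$ as in b), and suppose that $y_j=\int v_b\,d\nu_j\to y$. Testing with $\xi_\emptyset$ shows that the total masses of the $\nu_j$ are bounded by some $c$. We claim that

$$\lim_{k\to\infty}\sup_j\nu_j([b|k])=0\qquad\forall b\notin\Sigma.\tag{4}$$

Given $\varepsilon>0$, choose $i$ with $\|y_j-y_i\|\le\varepsilon$ for all $j\ge i$. For large $k$ the cylinder of $w=b|k$ misses the finite supports of $\nu_1,\dots,\nu_i$. For $j\ge i$ we then have

$$\nu_j([w])\le\langle y_j,\xi_w\rangle+c\varepsilon_w\le2\varepsilon+\langle y_i,\xi_w\rangle+c\varepsilon_w\le2\varepsilon+2c\varepsilon_w .$$

This proves (4). Taking $b=(0,0,\dots)$ gives (C1).

Under the hypothesis of (C2), the finite set $\phi_n^{-1}(p)$ is disjoint from $\Sigma$. By (4) it can be covered by cylinders whose total $\nu_j$-measure is arbitrarily small, uniformly in $j$. On the rest of $\Delta_n$, which is compact, $|\phi_n-p|$ is bounded away from zero. Hence $\nu_j(\Sigma_n)\to0$ for each $n$. Together with (C1) this gives $\nu_j(\Sigma)\to0$ and $y=0$.

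Local boundedness in b) and c) is immediate from the definitions. □

**Lemma 4.3.** *Let $P\subseteq S\subseteq V$, where $P$ is $F_\sigma$ and $S$ is $G_\delta$. There is an upper semicontinuous concave function $H:Q\to[0,+\infty)$ such that*

a) *$H$ vanishes exactly on $\{p_t:t\in S\}$;*

b) *$t\in P$ if and only if $cH\le\kappa_t$ on $Q$ for some $c>0$.*

*Proof.* Write $P$ and $V\setminus S$ as increasing unions of compact sets $P_n$ and $A_n$, respectively. The number $\kappa_t(p_a)$ is continuous in $(t,a)$ and positive for $t\ne a$. So we can choose $c_n\ge n$ and, for $t\in S$, numbers $c_{t,n}>0$ with

$$c_n\kappa_t(p_a)\ge1\quad(t\in P_n,\ a\in A_n),\qquad c_{t,n}\kappa_t(p_a)\ge1\quad(t\in S,\ a\in A_n).$$

With $\inf\emptyset=+\infty$, define for $p=(t',\tau)\in Q$

$$H_1(p)=\inf_n\inf_{t\in P_n}c_n\kappa_t(p),\qquad H_2(p)=\sqrt{\tau-\rho(t')}+\sum_n2^{-n}\min\Big\{1,\inf_{t\in S}c_{t,n}\kappa_t(p)\Big\}.$$

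Then $H=\min\{H_1,H_2\}$ is finite, nonnegative, concave and upper semicontinuous.

Since $\kappa_t(p)\ge\tau-\rho(t')$, the function $H$ is positive on $\operatorname{int}Q$. For $t\in S$ we have $H_2(p_t)=0$. For $a\in A_k$ we have $H_2(p_a)\ge2^{-k}$ and

$$H_1(p_a)\ge\min\Big\{1,\inf_{t\in P_k}\kappa_t(p_a)\Big\}>0.$$

This proves a).

If $t\in P_n$, then $H\le c_n\kappa_t$. Let $t\notin P$ and $q_\delta=(t,\rho(t)+\delta)$ with $\delta>0$, so that $\kappa_t(q_\delta)=\delta$. Then $H_2(q_\delta)/\delta\ge\delta^{-1/2}$ and, for every $k$,

$$H_1(q_\delta)/\delta\ge\min\Big\{k,\ \delta^{-1}\inf_{t'\in P_k}\kappa_{t'}(p_t)\Big\}.$$

The last infimum is positive. Hence $H(q_\delta)/\kappa_t(q_\delta)\to+\infty$ as $\delta\to0$, which proves b). □

Now let $E\subseteq V$, and suppose that a code of

$$D=Q\setminus\{p_t:t\in E\}$$

is given. Let $H$ be either the function of Lemma 4.3 for some $P\subseteq S\subseteq E$, or the constant $+\infty$. In both cases $H>0$ on $D$. Put

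$$h(\sigma)=\min\Big\{n,\ \frac n{n+1}H(f(\sigma))\Big\}\qquad(\sigma\in\Sigma_n).$$

We equip $W\times\mathbb R\times X_0$ with the norm $|(p,r)|+\|y\|$, whose first term is Euclidean, and define the closed convex sets

$$N=\overline{\operatorname{conv}}\Big(\big(Q\times\{0\}\times\{0\}\big)\cup\{(f(\sigma),h(\sigma),e(\sigma)):\sigma\in\Sigma\}\Big),$$

$$T=\{(p,r)\in Q\times\mathbb R:0\le r\le H(p)\}.$$

**Lemma 4.4.**

a) *If $(p,r,y)\in N$, then $(p,r)\in T$. If in addition $r>0$, then $r<H(p)$.*

b) *If $p\in D$ and $0\le r<H(p)$, then $(p,r,y)\in N$ for some $y$. In particular, the projection of $N$ to $W\times\mathbb R$ is dense in $T$.*

c) *If $t\in E$ and $(p_t,r,y)\in N$, then $r=0$ and $y=0$.*

*Proof.* A point $(p,r,y)\in N$ is the limit of convex combinations $(p^j,r_j,y_j)$ of the generators. Their weights on $\Sigma$ form simple measures $\mu_j$ with $r_j=\int h\,d\mu_j$ and $y_j=\int e\,d\mu_j$.

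a) The first assertion holds because $T$ is closed and convex. For the second we may assume that $H$ is finite. By (C1) there is $k$ such that the sets $\Sigma_n$ with $n>k$ contribute at most $r/2$ to each $r_j$. On $\Sigma_n$ we have $H\circ f\ge h+h/n$. Since $H$ is concave and nonnegative,

$$H(p^j)\ge\int H\circ f\,d\mu_j\ge r_j+\frac1k\Big(r_j-\frac r2\Big).$$

Upper semicontinuity gives $H(p)\ge r+r/(2k)$.

b) For large $n$ there is $\sigma\in\Sigma_n$ with $f(\sigma)=p$ and $h(\sigma)>r$. Take a convex combination of the corresponding generator and $(p,0,0)$. The pairs $(p,r)$ obtained in this way cover the nonempty interior of $T$.

c) Since $\kappa_t$ is affine and nonnegative on $Q$, we have $\int\kappa_t\circ f\,d\mu_j\le\kappa_t(p^j)\to0$. By (3), condition (C2) applies to $p_t\notin D$. It gives $y=0$, and also $r=0$ because $h\le n$ on $\Sigma_n$. □

We can now define the objectives. Let $g\ge0$ be a convex $1$-Lipschitz function on $W\times\mathbb R\times X_0$ whose zero set is $N$. Let $\ell_1,\dots,\ell_{d+1}\in V$ be the vertices of a simplex containing the ball of radius $2$ about the origin. For $x=(t,r,y)$ put $\gamma(x)=g(p_t,r,y)$ and

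$$F_0(x)=-r,\qquad F_i(x)=\rho(t)+\gamma(x)+\langle\ell_i,t\rangle\quad(i=1,\dots,d+1).\tag{5}$$

**Lemma 4.5.** *The map $F=(F_0,\dots,F_{d+1})$ is convex and Lipschitz, and*

$$\{x\in\mathrm{Eff}(F):\gamma(x)=0\}=E.$$

*Proof.* The function $(t,\tau,r,y)\mapsto\tau+g(t,\tau,r,y)$ is convex, Lipschitz and nondecreasing in $\tau$. Substituting the convex Lipschitz function $\rho(t)$ for $\tau$ proves the first assertion.

The function $\gamma$ vanishes on $V$, the function $\rho$ is $1$-Lipschitz, and $\max_i\langle\ell_i,v\rangle\ge2|v|$ for all $v\in V$. Therefore

$$\max_{i\ge1}\big(F_i(x')-F_i(t)\big)\ge\gamma(x')+|t'-t|\qquad\forall t\in V,\ \forall x'=(t',r',y').\tag{6}$$

If $t\in E$ and $F(x')\le F(t)$, then $t'=t$ and $\gamma(x')=0$. Lemma 4.4 c) gives $x'=t$. Thus $E\subseteq\mathrm{Eff}(F)$.

Let $x=(t,r,y)\notin E$ with $\gamma(x)=0$. By Lemma 4.4 c) we have $t\notin E$, so $p_t\in D$ and $H(p_t)>0$. Part a) of that lemma gives $r<H(p_t)$. Part b) gives $r'>r$ and $y'$ with $\gamma(t,r',y')=0$. This point dominates $x$. □

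The following theorem is the main result of the paper. We call a triple $P\subseteq S\subseteq E$ *realizable* if there are $m\in\mathbb N$ and a continuous convex map $F:X\to\mathbb R^m$ with

$$\mathrm{KKT}(F)=P,\qquad\mathrm{Seq}(F)=S,\qquad\mathrm{Eff}(F)=E.$$

**Theorem 4.6.** *Let $X$ be an infinite dimensional Banach space, $V$ a subspace of finite dimension $d\ge1$, and $P\subseteq S\subseteq E\subseteq V$.*

a) *If $X$ is reflexive, the triple is realizable if and only if $P$ is $F_\sigma$, $S$ is $G_\delta$ and $E=S$.*

b) *If $X$ is separable and nonreflexive, the triple is realizable if and only if $P$ is $F_\sigma$, $S$ is $G_\delta$ and $E$ is coanalytic. These conditions are sufficient in every nonreflexive space.*

c) *If $X$ is a nonseparable dual of a separable space, the triple is realizable if and only if $P$ is $F_\sigma$ and $S$ is $G_\delta$.*

*In each case $F$ can be chosen Lipschitz, with $m=d+2$.*

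*Proof.* The conditions are necessary by Theorem 3.3. Assume that they hold. The set $D=\operatorname{int}Q\cup\{p_t:t\notin E\}$ is $F_\sigma$ in case a) and analytic in case b). By Lemma 4.2 it has a code, which is locally bounded in cases b) and c). Take $H$ from Lemma 4.3, put $g=\operatorname{dist}(\cdot,N)$, and define $F$ by (5).

*Step 1: $\mathrm{Eff}(F)=E$.* By Lemma 4.5 it remains to show that every $x=(t,r,y)$ with $\gamma(x)>0$ is dominated. If $r\le0$, it is dominated by $(t,0,0)$. Let $r>0$. By Lemma 4.4 a) and b),

$$\inf_{y'\in X_0}\gamma(t,r,y')=\operatorname{dist}((p_t,r),T)=:\delta.$$

If $\gamma(x)>\delta$, some point $(t,r,y')$ dominates $x$. We show that $\gamma(x)=\delta>0$ is impossible.

In that case there are $(p^j,r_j,y_j)\in N$ with

$$|(p^j,r_j)-(p_t,r)|+\|y_j-y\|\to\delta.$$

Then $y_j\to y$, and $(p^j,r_j)$ converges to the point $(p',r')$ of $T$ nearest to $(p_t,r)$. Hence $(p',r',y)\in N$. The nonzero vector $(p_t-p',r-r')$ is normal to $T$ at $(p',r')$. Testing it against $(p_t,0)\in T$ gives

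$$|p_t-p'|^2\le(r-r')r'.$$

If $r'=0$, the normal vector is $(0,r)$, which would force $H\equiv0$. So $r'>0$. The inequality then gives $r>r'$, because the normal vector is nonzero. By Lemma 4.4 a) we have $r'<H(p')$. Increasing $r'$ slightly produces a nearer point of $T$, a contradiction.

*Step 2: $\mathrm{Seq}(F)=S$.* By Step 1 and Theorem 3.3, only points $t\in E$ have to be considered. We use Corollary 1.

Let $t\in S$, and let $x_j=(t_j,r_j,y_j)$ be bounded with $\limsup_jF_i(x_j)\le F_i(t)$ for all $i$. By (6), $t_j\to t$ and $\gamma(x_j)\to0$. Every cluster point $r$ of $(r_j)$ therefore satisfies $(p_t,r)\in T$. As $H(p_t)=0$, we get $r_j\to0$ and $F(x_j)\to F(t)$. So $t\in\mathrm{Seq}(F)$.

Let $t\in E\setminus S$. This occurs only in cases b) and c), where the code is locally bounded. Put $q_j=(t,\rho(t)+1/j)\in D$. There are a fixed $n$ and points $\sigma^j\in\Sigma_n$ such that $f(\sigma^j)=q_j$ and $(e(\sigma^j))$ is bounded. Concavity gives $H(q_j)\ge(1-1/j)H(p_t)$, so $\liminf_jh(\sigma^j)>0$. The sequence $x_j=(t,h(\sigma^j),e(\sigma^j))$ is bounded and satisfies $\gamma(x_j)\le1/j$. Hence $F_i(x_j)\to F_i(t)$ for $i\ge1$, whereas $\limsup_jF_0(x_j)<F_0(t)$. So $t\notin\mathrm{Seq}(F)$.

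*Step 3: $\mathrm{KKT}(F)=P$.* Again only points $t\in V$ have to be considered. Normalize positive weights $\lambda_0,\dots,\lambda_{d+1}$ by $\sum_{i\ge1}\lambda_i=1$. If $t$ minimizes $\sum_i\lambda_iF_i$, then restriction to $V$ gives $\sum_{i\ge1}\lambda_i\ell_i=-\nabla\rho(t)$. Positive weights satisfying this equation exist, since $|\nabla\rho(t)|<1$. Consequently $t\in\mathrm{KKT}(F)$ if and only if there is $\lambda_0>0$ with

$$\lambda_0r'\le\kappa_t(p_{t'})+\gamma(x')\qquad\forall x'=(t',r',y').\tag{7}$$

Assume (7), and let $(p,r',y')\in N$ with $p=(t',\tau)$. Then $\gamma(t',r',y')\le\tau-\rho(t')$, so $\lambda_0r'\le\kappa_t(p)$. By density this inequality holds on $T$, that is, $\lambda_0H\le\kappa_t$. Lemma 4.3 gives $t\in P$.

Conversely, let $t\in P$, so that $cH\le\kappa_t$ for some $c>0$. The continuous affine function $(p,r',y')\mapsto cr'-\kappa_t(p)$ is nonpositive on $N$. It is therefore bounded above by $L\operatorname{dist}(\cdot,N)$ for some $L\ge1$. Since $\kappa_t(p_{t'})\ge0$, inequality (7) holds with $\lambda_0=c/L$. □

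**Example 1.** Identify $V$ with $\mathbb R$, so that three objectives suffice. In $\ell^2$ the efficient set can be a Cantor set, with any prescribed $F_\sigma$ subset as the set of properly efficient solutions. In $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$ one can have

$$\mathrm{KKT}(F)=\{0\},\qquad\mathrm{Seq}(F)=\mathbb Z,\qquad\mathrm{Eff}(F)=\mathbb Q.$$

In $L^\infty[0,1]$ the efficient set can be a Vitali set. In no Banach space can one have $\mathrm{KKT}(F)=\mathrm{Eff}(F)=\mathbb Q$, because $\mathbb Q$ is not $G_\delta$.

**4.1. Smooth Objectives.** When only the efficient set is prescribed, the distance function can be replaced by a smooth one.

**Theorem 4.7.** *Let $X$ be separable and infinite dimensional, and let $E$ be a subset of a subspace of finite dimension $d\ge1$. Suppose that $E$ is $G_\delta$, or that $X$ is nonreflexive and $E$ is coanalytic. Then $E=\mathrm{Eff}(F)$ for a convex Lipschitz map $F:X\to\mathbb R^{d+2}$ of class $C^\infty$.*

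*Proof.* Take a code of $D$ and $H\equiv+\infty$. By separability, $N=\bigcap_k\{a_k\le0\}$ for a sequence of affine $1$-Lipschitz functions $a_k$. Let $\varphi:\mathbb R\to[0,+\infty)$ be a convex $C^\infty$ function which vanishes exactly on $(-\infty,0]$, with $\varphi'\le1$ and $\varphi''$ compactly supported. Put

$$g=\sum_k2^{-k}\varphi\circ a_k .$$

This function is convex and $1$-Lipschitz, and its zero set is $N$. It is $C^\infty$, because the series of derivatives of each positive order converges uniformly. So the map (5) is $C^\infty$.

Let $x=(t,r,y)$ with $\gamma(x)>0$. Then $p=(t,\rho(t)+\gamma(x))$ lies in $D$, and Lemma 4.4 b) gives $(p,r',y')\in N$ with $r'>r$. Since $\gamma(t,r',y')\le|p-p_t|=\gamma(x)$, the point $(t,r',y')$ dominates $x$. Lemma 4.5 completes the proof. □

For $d=1$ the theorem yields efficient sets which are not $F_\sigma$, using three smooth objectives. This cannot happen with two objectives or with real analytic ones.

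**Theorem 4.8.** *Let $X$ be a Banach space and $F:X\to\mathbb R^m$ continuous and convex. If $m\le2$, or if each $F_i$ is real analytic along every line, then $\mathrm{Eff}(F)$ is $F_\sigma$.*

*Proof.* By separation, every efficient solution minimizes a weighted sum with nonnegative weights, not all zero. For $m=2$ it follows that $\mathrm{Eff}(F)$ is the union of $\mathrm{KKT}(F)$ and the two closed sets of lexicographic minimizers. The case $m=1$ is trivial.

In the analytic case let $L\subseteq X$ be a linear subspace and let $I,J$ be sets of indices. We use the following notation:

- $E(I,L)$ is the set of $a$ which are efficient for $(F_i)_{i\in I}$ on $a+L$, with $E(\emptyset,L)=X$.
- $P(J,L)$ is the set of $a$ which minimize on $a+L$ some combination of $(F_i)_{i\in J}$ with positive weights.
- $L_J$ is the subspace of directions along which all $F_i$, $i\in J$, are constant.

Restricting the weights to $[1/k,k]$ shows that $P(J,L)$ is $F_\sigma$. We claim that, for $I\ne\emptyset$,

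$$E(I,L)=\bigcup_{\emptyset\ne J\subseteq I}P(J,L)\cap E(I\setminus J,L\cap L_J).$$

The inclusion $\subseteq$ follows from separation. For the converse, let $a$ belong to the term with index $J$, and let $x\in a+L$ satisfy $F_i(x)\le F_i(a)$ for $i\in I$. Each $F_i$ with $i\in J$ is then constant on $[a,x]$. By analyticity it is constant on the line through this segment, and by convexity on every parallel line. Thus $x-a\in L\cap L_J$, and the remaining objectives also agree at $x$ and $a$. This proves the claim, and induction on $|I|$ finishes the proof. □

**4.2. The Number of Objectives.** The number $d+2$ in Theorems 4.6 and 4.7 cannot be lowered for any $d$.

**Theorem 4.9.** *Let $V$ be a subspace of finite dimension $d\ge1$ of a Banach space $X$, and let $E$ be the $G_\delta$ set $\{t\in V:|t|^2\notin\mathbb Q\}$. If $F:X\to\mathbb R^m$ is continuous and convex and $\mathrm{Eff}(F)=E$, then $m\ge d+2$.*

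*Proof.* Both $E$ and its complement are dense in every convex subset of $V$ of positive dimension. We prove the following stronger statement by induction on $m\ge1$.

*Let $M\subseteq X$ be convex and let $B\subseteq M\cap V$ be convex of dimension $k\ge1$. If the points of $B$ which are efficient for $F$ on $M$ are exactly those of $B\cap E$, then $m\ge k+2$.*

For $\emptyset\ne I\subseteq\{1,\dots,m\}$ let $B_I$ consist of the points of $B$ which minimize on $M$ some convex combination of the components of $F_I=(F_i)_{i\in I}$. These sets are closed in $B$. The set $B_{\{1,\dots,m\}}$ contains $B\cap E$, so it equals $B$.

Choose $I$ minimal such that $B_I$ has an interior point in $\operatorname{aff}B$. Then $B_I$ contains a closed $k$-dimensional ball $B'$ which misses every $B_J$ with $J\subsetneq I$. Each point of $B'$ minimizes a combination of $F_I$ with positive weights, and is thus efficient for $F_I$ on $M$. Since $B'\not\subseteq E$, we have $|I|<m$. If $|I|\ge k+1$, we are done.

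Let $|I|\le k$. We use Hurewicz's theorem that a continuous map from a compact $k$-dimensional ball into $\mathbb R^q$ has a fibre of dimension at least $k-q$ (see [6, Theorem VI 7]). Apply it to $F_I|_{B'}$ followed by the quotient map $\mathbb R^I\to\mathbb R^I/\mathbb R(1,\dots,1)$. We obtain a fibre $B''$ of dimension $k''\ge k-|I|+1\ge1$.

Distinct efficient values are not comparable, so $F_I$ has a constant value $c$ on $B''$. By efficiency, $F_I=c$ on the whole convex set $M'=\{x\in M:F_I(x)\le c\}$. Hence $B''=B'\cap M'$ is convex. A point of $B''$ is efficient for $F$ on $M$ exactly when it is efficient for the other $m-|I|$ objectives on $M'$. The induction hypothesis gives $m-|I|\ge k''+2$, and so $m\ge k+3$. □

## 5. Applications to Sequential Characterizations and Upper Images

**5.1. Sequential Characterizations and Scalarization.** To exclude all sequential rules at once, we need a definition which does not depend on their particular form.

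**Definition 5.1.** A set $E\subseteq X$ has a *Borel characterization* if there are a Polish space $\Omega$ and a Borel set $B\subseteq X\times\Omega$ such that

$$a\in E\iff\exists\,\omega\in\Omega:\ (a,\omega)\in B.$$

**Remark 2.** The witness $\omega$ may be a sequence of points, multipliers and tolerances taken from separable Banach spaces and their duals. Indeed, such duals with their weak* Borel sets are standard Borel spaces, and so are their countable products.

For continuous data on separable spaces, subdifferential and $\varepsilon$-subdifferential inclusions are Borel conditions. The same holds for complementarity relations and for norm or weak* convergence of sequences. In that setting Definition 5.1 therefore covers the rules in [2, Theorems 3.4, 4.5 and 4.6]. It also allows $B$ to depend on the problem in an arbitrary way.

**Theorem 5.2.** *For a Banach space $X$ the following statements are equivalent:*

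a) *$X$ is reflexive;*

b) *for every problem $(P_v)$ on $X$ satisfying the assumptions of Section 3, the efficient solutions are the feasible points which satisfy* (1);

c) *for every convex Lipschitz map $F:X\to\mathbb R^3$, the set $\mathrm{Eff}(F)$ has a Borel characterization.*

*If $X$ is separable, it suffices to require* c) *for maps of class $C^\infty$.*

*Proof.* Theorem 3.3 gives a) ⇒ b). It also gives b) ⇒ c), since $\mathrm{Seq}(F)$ is $G_\delta$.

Let $X$ be nonreflexive, and let $E$ be a coanalytic, nonanalytic subset of a line $V\subseteq X$. Theorem 4.6 b) with $P=S=\emptyset$ gives a convex Lipschitz map $F:X\to\mathbb R^3$ with $\mathrm{Eff}(F)=E$. For separable $X$, Theorem 4.7 gives a $C^\infty$ one. A Borel characterization would make $E$ the projection of a Borel subset of $V\times\Omega$, and hence analytic. □

The same problem also rules out an exact description by continuous scalarizing functions, whether or not they are convex or monotone.

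**Corollary 2.** *On every separable nonreflexive Banach space $X$ there is a convex Lipschitz $C^\infty$ map $F:X\to\mathbb R^3$ such that*

$$\mathrm{Eff}(F)\ne\bigcup_{\omega\in\Omega}\operatorname*{argmin}_{x\in X}s(\omega,F(x))$$

*whenever $\Omega$ is Polish and $s:\Omega\times\mathbb R^3\to\mathbb R$ is Borel and continuous in its second variable.*

*Proof.* Take $F$ from the preceding proof. Minimality can be tested against a countable dense subset of $X$, so the union has a Borel characterization. □

**Remark 3.** The failure of Borel characterizations is not caused by the unbounded feasible set. By convexity, an interior point of the unit ball is efficient on the ball if and only if it is efficient on $X$. If $E$ is chosen inside the open ball, the efficient set of the problem with the constraint $\|x\|\le1$ has no Borel characterization either. This constraint satisfies the Slater condition.

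**5.2. Upper Images.** We close with the counterpart of Theorem 4.6 in the objective space. The argument for part a) contains the fact, which goes back to Klee [12], that convex $F_\sigma$ sets are projections of closed convex sets.

**Theorem 5.3.** *Let $X$ be an infinite dimensional Banach space and $K\subseteq\mathbb R^m$ a closed convex cone with nonempty interior. Let $U\subseteq\mathbb R^m$ be nonempty and convex with $U+K=U$. Then $U=F(X)+K$ for some continuous $K$-convex map $F:X\to\mathbb R^m$*

a) *if and only if $U$ is $F_\sigma$, when $X$ is reflexive;*

b) *if and only if $U$ is analytic, when $X$ is separable and nonreflexive;*

c) *always, when $X$ contains an isomorphic copy of $\ell^1(\Gamma)$ for a set $\Gamma$ of cardinality continuum.*

*In each case $F$ can be chosen Lipschitz.*

*Proof.* If $X$ is reflexive, the sets $F(\{\|x\|\le k\})+K$ are closed, because $\operatorname{epi}_KF$ is weakly closed. If $X$ is separable, $F(X)+K$ is a continuous image of the Polish space $X\times K$. This proves the necessity.

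For the sufficiency write $X=\mathbb R^m\times\mathbb R\times X_0$, and let $\pi$ be the projection onto $\mathbb R^m$. We first construct a closed convex set $N\subseteq X$ with $\pi(N)=U$. We use the fact that the mean of an integrable random vector with values in a convex subset of $\mathbb R^m$ belongs to that subset (see [18]). In each case the inclusion $U\subseteq\pi(N)$ will be clear from the definition of $N$.

a) Write $U$ as an increasing union of nonempty compact convex sets $U_n$. Put $r_n=2^n(1+\max_{p\in U_n}|p|)$, and let $N$ be the closed convex hull of the sets $U_n\times\{r_n\}\times\{0\}$.

A point of $\pi(N)$ is a limit of convex combinations $\sum_n\alpha_n^jp_n^j$ with $p_n^j\in U_n$ and $\sum_n\alpha_n^jr_n\le c$. Thus $\alpha_n^j(1+|p_n^j|)\le c2^{-n}$. A diagonal argument and dominated convergence express the limit as a countable convex combination of points of $U$. It therefore lies in $U$.

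b) Let $f:\mathbb N^{\mathbb N}\to U$ be continuous and onto, and let $u$ be as in Lemma 2.2. Let $N$ be the closed convex hull of the points $(f(\sigma),|f(\sigma)|^2,u(\sigma))$.

By that lemma, a point of $\pi(N)$ has the form $\lim_j\int f\,d\mu_j$, where the probability measures $\mu_j$ converge weakly to some $\mu$ and $\sup_j\int|f|^2d\mu_j<+\infty$. By uniform integrability the limit equals $\int f\,d\mu$, which lies in $U$.

c) The finite codimensional subspace $X_0$ still contains a copy of $\ell^1(U)$, with unit vectors $e_p$, $p\in U$. Argue as in b) with the points $(p,|p|^2,e_p)$. This time the measures converge in $\ell^1(U)$.

Finally, choose $k_0$ such that $K$ contains the closed ball of radius $2\|\pi\|$ about $k_0$, and put

$$F(x)=\pi(x)+\operatorname{dist}(x,N)\,k_0.$$

This map is $K$-convex and Lipschitz, and $F(N)=U$. For $x\notin N$ choose $x'\in N$ with $\|x-x'\|\le2\operatorname{dist}(x,N)$. Then $F(x)\in\pi(x')+K\subseteq U$. Hence $F(X)+K=U$. □

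**Example 2.** Let $A$ be an analytic subset of the hyperbola $\{y\in\mathbb R^2_+:y_1y_2=1\}$, and put $U=A\cup\{y\in\mathbb R^2_+:y_1y_2>1\}$. The minimal points of $U$ are those of $A$. By Theorem 5.3, $A$ is the Pareto front of two convex Lipschitz objectives on any separable nonreflexive space. So two objectives already give non-Borel Pareto fronts, whereas by Theorem 4.8 a non-Borel efficient set requires three.
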